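# One Container or Exponentially Many: A Sharp Worst-Case Threshold for Robust Model Predictive Control With Concentric Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far robust model predictive control (RMPC) with concentric containers can be improved, in the worst case, by optimizing the container or adding further containers. The nominal model is given. The multiplicative disturbance is bounded by a Minkowski sum of fixed convex shapes that contain the origin and are scaled online, and safety is certified by a set that is invariant under this bound. Suppose that a linear feedback robustly contracts an admissible symmetric polytope by a factor $\rho$, that the additive disturbance lies in $\omega$ times this polytope, and that $\rho+\omega<1$. For symmetric model uncertainty, one container suffices if $2\rho+\omega\le1$. For fixed $\rho,\omega>0$ with $2\rho+\omega>1$, the worst-case number of shapes is $e^{\Theta(n)}$ in state dimension $n$. The lower bound needs only one uncertain scalar. It holds for every control law and every input matrix whose number of columns is at most a small constant times $n$. On the same systems, homothetic-tube RMPC with $O(n)$ constraints per prediction step is feasible on the whole state constraint set. The exact threshold is also obtained for asymmetric uncertainty.

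## I. Introduction

Robust model predictive control (RMPC) enforces constraints on an uncertain plant by predicting sets of possible states. Additive disturbance (AD) fits this approach well, since its effect can be computed offline [1]. Multiplicative disturbance (MD) depends on the states and inputs being optimized. Its description therefore affects both the size of the online problem and the region of attraction.

One class of methods propagates a tube through every vertex of the model uncertainty. It includes homothetic-tube-based (HT-based) methods [2]–[4] and methods with free facet offsets [5]. A second class propagates the nominal model and covers MD by a simple set. A fixed norm ball is used for multi-step predictions in [6], and sets with online scalings are used in [7], [8]. Such bounds are known to be conservative, and the two classes are compared numerically in these works.

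Han, Zhang, Shi, and Zhao [9] proposed a method of the second class based on concentric containers and varying tubes (CC-VT RMPC). The predicted state and input are enclosed in a multiple of a fixed container, so that MD lies in the same multiple of a fixed set. After optimizing the container, they obtain a larger region of attraction than HT-based RMPC on a two-state example, with a smaller online problem. They argue that the computational advantage grows with the dimension, and they name more flexible containers as future work. A natural extension is to add several containers with separate sizes, because the constraint tightening then remains linear in the sizes. This raises the question of how many containers are needed.

Existing approximation results do not answer this question. Houska, Müller, and Villanueva [10] construct polytope families that are closed under Minkowski addition and approximate every compact convex set to a prescribed accuracy. Accurate polytopic approximation generally has exponential cost in the dimension [11]. However, a controller only needs an invariant set, which a crude bound on MD may provide. Ahmadi and Jungers [12] show that stable switched systems can require arbitrarily complicated Lyapunov functions. This does not bound the number of containers either, since one container may itself be arbitrarily complicated.

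In this paper, the worst-case number of containers is determined up to the constant in the exponent. The systems considered have a symmetric polytope with contraction factor $\rho$, relative AD size $\omega<1-\rho$, and uncertainty asymmetry $a\in[0,1]$, where $a=0$ is the symmetric case. The methods considered keep the given nominal model and certify a set that is invariant under their bound on MD. The main contributions are as follows.

- One container suffices if $(2+a)\rho+\omega\le1$, and $e^{O(n)}$ containers always suffice. These two bounds are elementary.
- If $(2+a)\rho+\omega>1$ and $n$ is large, some systems with one uncertain scalar need more than $e^{cn}$ shapes to certify any nonempty set. This holds for shapes of arbitrary complexity, arbitrary control laws, and up to $cn$ arbitrary actuators, where $c=c(a,\rho,\omega)>0$.
- These systems have a contractive polytope with $O(n)$ facets. They therefore separate container-based RMPC from HT-based RMPC exponentially.
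- If $(2+a)\rho>1$ and many uncertain parameters are allowed, a lower bound of the same form holds for bounded certified sets, however small AD is and however loose the constraints are.

The remainder of the paper has the following structure. Section II defines the class of methods and collects three classical inequalities. Section III gives the upper and lower bounds. Section IV constructs the worst-case systems. Section V presents examples, and Section VI makes the comparison with HT-based RMPC. Section VII concludes.

**Notation:** The convex hull is $\mathbb{CH}$, Minkowski addition is $\oplus$, and transposition is a prime. For a set of matrices $\mathbb P$ and a set of vectors $\mathbb C$, $\mathbb{PC}=\{\Delta z\mid\Delta\in\mathbb P,\ z\in\mathbb C\}$. Symmetry always refers to the origin. The norm with unit ball $\Omega$ and its induced matrix norm are both written $\|\cdot\|_\Omega$. The Frobenius norm is $\|\cdot\|_F$, standard basis vectors are $e_l$, and $t_+=\max\{t,0\}$. Probability and expectation are $\Pr$ and $\mathsf E$.

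## II. Problem Formulation and Preliminaries

Consider the system
$$x^+=Ax+Bu+w+\Delta z,\qquad z=\begin{bmatrix}x\\u\end{bmatrix}\in\mathbb Z,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb W$ is AD, and $\Delta z$ with $\Delta\in\mathbb P$ is MD. For a gain $K$, let $A_K=A+BK$ and $\Pi=[I\ \ K']'$.

Fix $a\in[0,1]$ and $\rho,\omega>0$ with $\rho+\omega<1$. The following assumptions are used.

**(A1)** $\mathbb Z$ is a polyhedron and $\mathbb W$ is a polytope. The origin is an interior point of both.

**(A2)** $\mathbb P$ is a polytope with $0\in\mathbb P$ and $-(1-a)\mathbb P\subseteq(1+a)\mathbb P$.

**(A3)** There are a gain $K$ and a full-dimensional symmetric polytope $\Omega$ such that
$$\Pi\Omega\subseteq\mathbb Z,\qquad \mathbb W\subseteq\omega\Omega,\qquad (A_K+\Delta\Pi)\Omega\subseteq\rho\Omega\quad\forall\Delta\in\mathbb P.$$

For $a=0$, (A2) says that $\mathbb P$ is symmetric, as in the example of [9]. For $a=1$, it allows every polytope containing the origin. Under (A3), the feedback $u=Kx$ keeps the true system in $\Omega$ with a margin. Any failure found below is thus caused by the description of MD.

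A *container* is a polytope $\mathbb C\subset\mathbb R^{n+m}$ with the origin in its interior. Given containers $\mathbb C_1,\dots,\mathbb C_r$, put $\mathbb M_j=\mathbb{CH}(\mathbb{PC}_j)$. If $z\in\bigoplus_j\lambda_j\mathbb C_j$ with $\lambda\ge0$, then MD belongs to
$$\mathbb M(\lambda)=\lambda_1\mathbb M_1\oplus\dots\oplus\lambda_r\mathbb M_r.\tag{2}$$
The support function of (2) is linear in $\lambda$, so all tightening coefficients can be computed offline. CC-VT RMPC is the case $r=1$.

For the lower bounds, the sets $\mathbb M_j$ need not come from containers. A *shape* is any compact convex subset of $\mathbb R^n$ that contains the origin, and a *library* is a finite list of shapes.

**Definition 1:** A library *certifies* a nonempty set $\mathbb S\subseteq\mathbb R^n$ if, for every $x\in\mathbb S$, there are $u$ and $\lambda\ge0$ such that
$$z\in\mathbb Z,\qquad \mathbb Pz\subseteq\mathbb M(\lambda),\qquad (Ax+Bu)\oplus\mathbb W\oplus\mathbb M(\lambda)\subseteq\mathbb S.\tag{3}$$

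The set $\mathbb S$ need not be convex, and $u$ and $\lambda$ may depend on $x$ in any way.

**Property 1:** If CC-VT RMPC has a nonempty region of attraction for some container, gain, and horizon, then one shape certifies a set.

*Proof:* The terminal set $\mathbb S_\infty$ is then nonempty. By Assumption (A5) of [9], for some $\gamma_\infty\ge0$,
$$\Pi\mathbb S_\infty\subseteq\mathbb Z\cap\gamma_\infty\mathbb C,\qquad A_K\mathbb S_\infty\oplus\mathbb W\oplus\gamma_\infty\mathbb{PC}\subseteq\mathbb S_\infty.\tag{4}$$
Hence $\mathbb{CH}(\mathbb S_\infty)$ satisfies (3) with $u=Kx$ and $\lambda=\gamma_\infty$. ∎

**Remark 1:** Definition 1 is not tied to the terminal condition (4). Consider any RMPC method that bounds the current MD by (2) and is feasible again at every point of its first predicted tube. Its feasible set is certified, whatever its horizon, terminal constraint, or feedback parameterization.

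Three published results are used.

**(F1)** (Kashin [13]; see also [14, Lecture 4].) There is an absolute constant $\kappa>0$ such that every $\mathbb R^q$ has an orthonormal basis $b_1,\dots,b_q$ with
$$\sum_{l=1}^q\big(|v'e_l|+|v'b_l|\big)\ge\kappa\sqrt q\,\|v\|_2\qquad\forall v\in\mathbb R^q.$$

**(F2)** (Šidák [15, Theorem 1].) For centered jointly Gaussian variables $Y_1,\dots,Y_N$ and positive numbers $t_i$,
$$\Pr(|Y_i|\le t_i\ \forall i)\ge\Pr(|Y_1|\le t_1)\,\Pr(|Y_i|\le t_i\ \forall i\ge2).$$

**(F3)** (Concentration in product spaces [16, Proposition 2.1.1].) Let $\mathcal E$ be an event of positive probability in the $q$-fold product of a probability space. The points that differ from every point of $\mathcal E$ in at least $t$ coordinates have probability at most $e^{-t^2/q}/\Pr(\mathcal E)$.

## III. Number of Containers

In this section, sufficient numbers of containers are derived first. Matching lower bounds are then stated.

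### A. Upper Bounds

**Lemma 1:** Under (A2) and (A3), $\|A_K\|_\Omega\le\rho$, and there is a container $\mathbb C\supseteq\Pi\Omega$ with $\mathbb{CH}(\mathbb{PC})\subseteq(1+a)\rho\Omega$.

*Proof:* The first claim follows from $0\in\mathbb P$. For $\Delta\in\mathbb P$, the matrix $\tilde\Delta=-\frac{1-a}{1+a}\Delta$ also belongs to $\mathbb P$, and
$$\Delta\Pi=\tfrac{1+a}{2}\big[(A_K+\Delta\Pi)-(A_K+\tilde\Delta\Pi)\big].$$
Thus $\|\Delta\Pi\|_\Omega\le(1+a)\rho$. Let $\mathbb C$ be the convex hull of $\Pi\Omega$ and a symmetric cube small enough that $\mathbb P$ maps it into $\rho\Omega$. ∎

**Theorem 1:** Let (A1)–(A3) hold.

(i) If $(2+a)\rho+\omega\le1$, then one container certifies $\Omega$. With terminal set $\Omega$, CC-VT RMPC is feasible on all of $\Omega$ for every horizon.

(ii) In all cases, $\Omega$ is certified by at most $\big(1+\frac{6}{1-\rho-\omega}\big)^n$ containers.

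*Proof:* (i) The container of Lemma 1 gives
$$A_K\Omega\oplus\mathbb W\oplus\mathbb{CH}(\mathbb{PC})\subseteq\big((2+a)\rho+\omega\big)\Omega\subseteq\Omega.$$
Thus $\Omega$ satisfies (4) with $\gamma_\infty=1$, and also with the least $\gamma_\infty$ such that $\Pi\Omega\subseteq\gamma_\infty\mathbb C$. With $u=Kx$ and all container sizes equal to one, every tube starting in $\Omega$ stays in $\Omega$.

(ii) Put $\eta=(1-\rho-\omega)/3$. Let $\bar x_1,\dots,\bar x_r$ be a maximal subset of $\Omega$ with pairwise $\|\cdot\|_\Omega$-distances greater than $\eta$. The sets $\bar x_j\oplus\frac\eta2\Omega$ are disjoint and lie in $(1+\frac\eta2)\Omega$, so $r\le(1+2/\eta)^n$. With $\mathbb C$ from Lemma 1, define
$$\mathbb C_j=\mathbb{CH}\{0,\Pi\bar x_j\}\oplus\eta\mathbb C.$$
Given $x\in\Omega$, choose $j$ with $\|x-\bar x_j\|_\Omega\le\eta$. Then $\Pi x\in\mathbb C_j$. For $t\in[0,1]$, $\tilde z\in\mathbb C$, and $\Delta\in\mathbb P$,
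$$A_Kx+\Delta(t\Pi\bar x_j+\eta\tilde z)=(A_K+t\Delta\Pi)\bar x_j+A_K(x-\bar x_j)+\eta\Delta\tilde z.$$
The norm of this vector is at most $\rho+\eta(2+a)\rho\le1-\omega$. Taking convex hulls gives (3) with $u=Kx$ and $\lambda=e_j$. ∎

### B. Lower Bounds

The condition in Theorem 1(i) comes from a triangle inequality and an unoptimized container. The main result shows that no subexponential library improves it in the worst case.

**Theorem 2:** Suppose $\rho+\omega<1<(2+a)\rho+\omega$. There are constants $c,C,n_0>0$, depending only on $(a,\rho,\omega)$, with the following property. For every $n\ge n_0$, there exist $A,D\in\mathbb R^{n\times n}$ and a symmetric polytope $\Omega$ with at most $Cn$ facets such that, for every $m\le cn$ and every $B\in\mathbb R^{n\times m}$, system (1) with
$$\mathbb P=\{[\theta D\ \ 0]\mid-(1+a)\le\theta\le1-a\},\qquad\mathbb W=\omega\Omega,\qquad\mathbb Z=\Omega\times\mathbb R^m\tag{5}$$
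has these two properties:

(i) (A1)–(A3) hold with $K=0$ and this $\Omega$;

(ii) no library of at most $e^{cn}$ shapes certifies any set.

*Proof:* See Appendix B.

Theorems 1 and 2 give the worst-case number of containers for all fixed parameters.

| Parameters | Worst-case number as $n\to\infty$ |
|---|---|
| $(2+a)\rho+\omega\le1$ | $1$ |
| $\rho+\omega<1<(2+a)\rho+\omega$ | $e^{\Theta(n)}$ |

With more uncertain parameters, the obstruction no longer depends on AD or on the constraints.

**Theorem 3:** Suppose $1/(2+a)<\rho<1$. There are $c,n_0>0$, depending only on $(a,\rho)$, such that for every $n\ge n_0$ there exist a matrix $A$, a polytope $\mathbb D\subset\mathbb R^{n\times n}$, and a full-dimensional symmetric polytope $\Omega$ with the following properties.

(i) $\mathbb P=\{[E\ \ 0]\mid E\in\mathbb D\}$ satisfies (A2), and $\|A+E\|_\Omega\le\rho$ for all $E\in\mathbb D$.

(ii) For every $B$ with at most $cn$ columns and all $\mathbb Z,\mathbb W$ satisfying (A1), no library of at most $e^{cn}$ shapes certifies a bounded set.

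*Proof:* See Appendix C.

As AD vanishes, the critical contraction factor is therefore $1/2$ for symmetric uncertainty and $1/3$ for general uncertainty.

**Remark 2:** In [9], the origin is an interior point of $\mathbb P$. To meet this assumption, apply Theorem 2 or 3 with a slightly smaller $\rho$ and add a small symmetric cube to $\mathbb P$. This preserves (A2) and the contraction factor $\rho$, and it only makes (3) harder to satisfy.

**Remark 3:** Open-loop stability is not essential in Theorem 2. Replacing $A$ by $A-BK$, for any $K$, leaves the certified sets unchanged, and (A3) then holds with that gain. The lower bound also remains valid if input constraints are added.

## IV. Construction of Worst-Case Systems

In this section, a chain of linear maps is constructed in which the true MD never reinforces the dominant entries of the state. It is then shown that a small library, when it covers the true MD, must nearly cover a spurious disturbance that does reinforce them.

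### A. Dynamics and Constraints

Fix an integer $k\ge1$ and a number $\tau\ge1$. Put
$$d=2^k,\qquad p=(k+1)d,\qquad q=\lfloor n/p\rfloor.$$
Index the coordinates of $\mathbb R^d$ by strings $\sigma\in\{0,1\}^k$. Let $F_i$ be the permutation matrix that flips the $i$th bit. These matrices commute. For $i=0,\dots,k$, define the norm
$$\nu_i(v)=\max_{\alpha\in\{0,1\}^i}\ \sum_{\sigma\text{ beginning with }\alpha}|v_\sigma|.$$
It satisfies $\|v\|_\infty\le\nu_i(v)\le\|v\|_1$.

First suppose $n=pq$. A state is a list $x=(X_0,\dots,X_k)$ of $d\times q$ matrices, also viewed as one $p\times q$ matrix. Let $\iota_i(X)$ be the state whose $i$th block is $X$ and whose other blocks vanish. Define
$$\begin{aligned}Ax&=\rho\,\big(0,\,(I+aF_1)X_0,\,\dots,\,(I+aF_k)X_{k-1}\big),\\ Dx&=\rho\,\big(0,\,F_1X_0,\,\dots,\,F_kX_{k-1}\big).\end{aligned}\tag{6}$$
With the basis in (F1), let $\mathcal Y=\{e_1,\dots,e_q,\ b_1/\tau,\dots,b_q/\tau\}$ and
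$$\Omega=\{x\mid\nu_i(X_iy)\le1\ \text{ for all }0\le i\le k,\ y\in\mathcal Y\}.\tag{7}$$
If $n>pq$, append $n-pq$ coordinates, extend $A$ and $D$ by zero rows and columns, and replace $\Omega$ by $\Omega\times[-1,1]^{n-pq}$.

**Property 2:** $\Omega$ is a full-dimensional symmetric polytope with at most $2^{d+1}n$ facets. Moreover, $\|A+\theta D\|_\Omega\le\rho$ for $-(1+a)\le\theta\le1-a$.

*Proof:* All entries of a point of $\Omega$ lie in $[-1,1]$, and the origin is an interior point. Each of the $2q(k+1)$ conditions in (7) consists of at most $d2^d$ linear inequalities, which gives the count.

Put $t=a+\theta\in[-1,1]$. Sum the absolute values of the entries of $(I+tF_i)v$ over the strings with a given prefix of length $i$. The result is at most the sum of $|v_\sigma|$ over the strings sharing the first $i-1$ bits of that prefix. Hence
$$\nu_i\big((I+tF_i)v\big)\le\nu_{i-1}(v).$$
Apply this with $v=X_{i-1}y$. ∎

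For Lemmas 2–4, take $n=pq$ and use the inner product and norm
$$\langle x,\tilde x\rangle=\tfrac1q\operatorname{tr}(x'\tilde x),\qquad\|x\|=\|x\|_F/\sqrt q.$$
Then $\|x\|\le\sqrt p$ on $\Omega$. Also, $\|Ax\|\le2\|x\|$ and $\|Dx\|\le\|x\|$ for all $x$.

### B. Resolution of a Library

Fix a library and put $R_j=\max_{x\in\mathbb M_j}\|x\|$. The constraints involving the vectors $b_l$ prevent a bound on MD from being assembled out of many small pieces with large total radius.

**Lemma 2:** If $\mathbb M(\lambda)\subseteq2\Omega$, then
$$\sum_j\lambda_jR_j\le T,\qquad T=4p(1+\tau)/\kappa.\tag{8}$$

*Proof:* Choose $x_j\in\mathbb M_j$ with $\|x_j\|=R_j$. Since every shape contains the origin, every partial sum of the vectors $\lambda_jx_j$ lies in $\mathbb M(\lambda)$. For a linear functional $f$, splitting the indices by the sign of $f(x_j)$ gives
$$\sum_j\lambda_j|f(x_j)|\le4\max_\Omega|f|.\tag{9}$$
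Applying (F1) to each of the $p$ rows of $x_j$ gives
$$R_j\le\frac1{\kappa q}\sum_{i=1}^p\sum_{l=1}^q\big(|e_i'x_je_l|+|e_i'x_jb_l|\big).$$
On $\Omega$, we have $|e_i'xe_l|\le1$ and $|e_i'xb_l|\le\tau$. Multiply by $\lambda_j$, sum over $j$, and use (9). ∎

The bound $T$ is independent of $q$ and $r$. This allows the continuum of sets $\mathbb M(\lambda)$ to be replaced by a short list, using Maurey's sampling argument [17].

Put $\mathbb V_j=(T/R_j)\mathbb M_j$ if $R_j>0$. Put $\mathbb V_j=\{0\}$ if $R_j=0$ or $j=0$. For an integer $s\ge1$ and $J=(j_1,\dots,j_s)\in\{0,\dots,r\}^s$, let
$$\mathbb V_J=\tfrac1s\big(\mathbb V_{j_1}\oplus\dots\oplus\mathbb V_{j_s}\big).$$
Let $L$ be a subspace with orthogonal projector $P_L$. It will absorb the effect of the inputs. Write
$$\|x\|_L=\|x-P_Lx\|,\qquad\operatorname{dist}_L(x,\mathbb X)=\min_{y\in\mathbb X}\|x-y\|_L.$$

**Lemma 3:** Let $\epsilon>0$ and $s\ge T^2/\epsilon^2$. Suppose two vectors $h,\tilde h$ satisfy
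$$\operatorname{dist}_L(h,\mathbb V_J)\le\operatorname{dist}_L(\tilde h,\mathbb V_J)+2\epsilon\qquad\forall J.$$
Then, for every $\lambda\ge0$ with $\mathbb M(\lambda)\subseteq2\Omega$,
$$\operatorname{dist}_L(h,\mathbb M(\lambda))\le\operatorname{dist}_L(\tilde h,\mathbb M(\lambda))+3\epsilon.$$

*Proof:* Put $\pi_j=\lambda_jR_j/T$ for $j\ge1$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. By Lemma 2, $\pi$ is a probability vector, and $\mathbb M(\lambda)=\bigoplus_j\pi_j\mathbb V_j$. Draw $j_1,\dots,j_s$ independently from $\pi$.

For each $J$, choose a point $y_J=\frac1s\sum_i y_{J,i}$ of $\mathbb V_J$ nearest to $h$, where $y_{J,i}\in\mathbb V_{j_i}$. By convexity, the conditional mean of $y_{J,i}$ given $j_i=j$ lies in $\mathbb V_j$. Thus $\mathsf Ey_J\in\mathbb M(\lambda)$, and Jensen's inequality gives
$$\operatorname{dist}_L(h,\mathbb M(\lambda))\le\mathsf E\operatorname{dist}_L(h,\mathbb V_J).$$

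Next, let $y=\sum_j\pi_jy_j$, with $y_j\in\mathbb V_j$, be a point of $\mathbb M(\lambda)$ nearest to $\tilde h$. The average $\frac1s\sum_i y_{j_i}$ lies in $\mathbb V_J$. Since $\|y_j\|\le T$, its mean squared distance from $y$ is at most $T^2/s\le\epsilon^2$. Hence
$$\mathsf E\operatorname{dist}_L(\tilde h,\mathbb V_J)\le\operatorname{dist}_L(\tilde h,\mathbb M(\lambda))+\epsilon.$$
Combine the two inequalities with the hypothesis. ∎

### C. Spurious Trajectories

Let $\Xi$ be the random $d\times q$ matrix with columns $g_le_{\sigma_l}$. Here $\sigma_l$ is uniform on $\{0,1\}^k$, $g_l$ is a standard Gaussian variable conditioned on $[-1,1]$, and all these variables are independent. For every $i$, the matrices $\Xi$ and $-F_i\Xi$ have the same distribution.

Call $\Xi$ *admissible* if $\|\Xi b_l\|_\infty\le\tau/d$ for all $l$. In that case $\|\Xi y\|_1\le1$ for all $y\in\mathcal Y$, so
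$$\iota_0(\Xi)\in\Omega,\qquad\iota_i(F_i\Xi)\in\Omega\quad(1\le i\le k).\tag{10}$$

**Lemma 4:** (i) With $Y$ a standard Gaussian variable,
$$\Pr(\Xi\text{ is admissible})\ge\Pr(|Y|\le\tau/d)^{dq}.$$

(ii) Suppose $|f(X)-f(\tilde X)|\le\Lambda\|X-\tilde X\|_F/\sqrt q$ for all $X,\tilde X$, and let $M$ be a median of $f(\Xi)$. Then, for $\epsilon>0$,
$$\Pr(|f(\Xi)-M|>\epsilon)\le4e^{-\beta q},\qquad\beta=\big(\epsilon/(2\Lambda)\big)^4.$$

*Proof:* (i) Fix the strings $\sigma_l$, and first let the $g_l$ be unconditioned Gaussian variables. The $dq$ entries of the vectors $\Xi b_l$ are centered Gaussian with variance at most one. Consider the event that they are all at most $\tau/d$ in absolute value and that all $|g_l|\le1$. Remove the first $dq$ conditions one at a time using (F2). Then divide by $\Pr(|g_l|\le1\ \forall l)$ and average over the strings.

(ii) Every column has Euclidean norm at most one. Changing fewer than $\sqrt\beta\,q$ columns therefore changes $f$ by at most $\epsilon$. Apply (F3) to the events $\{f\le M\}$ and $\{f\ge M\}$. ∎

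By Lemmas 3 and 4, a small library cannot distinguish a disturbance built from $-F_i\Xi$ from the same disturbance built from $\Xi$. Exchanging the two at each step multiplies the dominant entries of the state by
$$\gamma=(2+a)\rho.$$
The next lemma makes this precise. Both lower bounds follow from it.

**Lemma 5:** Let $a\in[0,1]$, $\rho\in(0,1)$, $\omega_0>0$, $\omega_1\ge0$, and $k\ge1$ satisfy
$$\mu:=\omega_0\gamma^k+\omega_1\sum_{i=0}^{k-1}\gamma^i>1.\tag{11}$$
There are $\tau\ge1$ and $c,n_0>0$, depending only on these numbers, such that the following holds for (6) and (7). If $n\ge n_0$, $B$ has $m\le cn$ columns, and the library has $r\le e^{cn}+1$ shapes, then no set $\mathbb S\subseteq\Omega$ has both of these properties.

(P1) $y_0\oplus\omega_0\Omega\subseteq\mathbb S$ for some $y_0$.

(P2) For every $x\in\mathbb S$, there are $u$ and $\lambda\ge0$ with
$$\big(-(1+a)Dx\big)\oplus\omega_1\Omega\subseteq\mathbb M(\lambda),\qquad(Ax+Bu)\oplus\mathbb M(\lambda)\subseteq\mathbb S.$$

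*Proof:* See Appendix A.

**Remark 4:** In (P2), the library covers AD and MD together. Theorems 2 and 3 therefore also hold if the last two conditions in (3) are replaced by the lumped conditions $\mathbb Pz\oplus\mathbb W\subseteq\mathbb M(\lambda)$ and $(Ax+Bu)\oplus\mathbb M(\lambda)\subseteq\mathbb S$.

## V. Numerical Example

The spurious growth can be checked by hand in two dimensions, where it resembles the wrapping effect of interval analysis [18]. Let
$$Q=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A=0.6I,\qquad B=0,\qquad\mathbb P=\{[0.6\,\theta Q\ \ 0]\mid|\theta|\le1\}.$$
The two vertex models are rotations by $\pm\pi/4$, scaled by $\rho=0.6\sqrt2<0.85$. Let $\Omega$ be a regular octagon with vertices $\pm v_1,\dots,\pm v_4$. Then (A1)–(A3) hold with $a=0$, $\mathbb Z=\Omega\times\mathbb R$, and $\mathbb W=\omega\Omega$, for any $0<\omega\le0.15$.

The four segments $\mathbb M_j=\mathbb{CH}\{\pm0.6Qv_j\}$ certify $\Omega$. Indeed, write $x=\sum_jt_jv_j$ with $\sum_j|t_j|\le1$, and take $\lambda_j=|t_j|$. Then $\mathbb Pz\subseteq\mathbb M(\lambda)$ and $Ax\oplus\mathbb M(\lambda)\subseteq\rho\Omega$.

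No single shape $\mathbb M$ certifies a set, however small $\omega$ is. A certified set $\mathbb S$ contains $A^ix\oplus\mathbb W$ for all $x\in\mathbb S$ and $i\ge1$, so it contains a neighborhood of the origin. Consequently,
$$\ell(v)=\min\{\lambda\ge0\mid\pm v\in\lambda\mathbb M\}$$
is finite. Choose $v\in\{e_1,e_2\}$ with $\ell(v)\le\ell(Qv)$. At a state $tv$ with $t>0$, any multiple of $\mathbb M$ that contains $\pm0.6tQv$ also contains $0.6tv$. Thus $tv\in\mathbb S$ implies $1.2tv\in\mathbb S$, which contradicts $\mathbb S\subseteq\Omega$.

In this example, a few extra shapes remove the difficulty. In the systems of Section IV they do not. For $a=0$, $\rho=0.6$, and $\omega_0=\omega_1=\omega=0.3$, condition (11) holds with $k=2$, since $\mu=0.3(1+1.2+1.44)=1.092$. For $n=12q$, the polytope $\Omega$ is described by $64q$ inequalities, and the true dynamics with $u=0$ map it into $0.9\Omega$. Nevertheless, the number of shapes needed grows exponentially in $q$.

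## VI. Discussion

HT-based RMPC uses tubes $\bar x_i\oplus\alpha_i\mathbb X_0$ and checks each vertex model against each facet of $\mathbb X_0$. For the system of Theorem 2, choose $\mathbb X_0=\Omega$ and require the last tube to lie in $\Omega$. By (A3), the choice $\bar x_i=0$, $\alpha_i=1$, $u=0$ is feasible from every $x\in\Omega$. Since $\mathbb P$ has two vertices, there are at most $2Cn$ inclusion constraints per prediction step. The comparison on this system is as follows.

| Method | Size per prediction step | Outcome |
|---|---|---|
| CC-VT RMPC, any container, gain, and horizon | one shape | empty region of attraction |
| Any method covered by Definition 1 | at most $e^{cn}$ shapes | no certified set |
| Containers of Theorem 1(ii) | $e^{O(n)}$ shapes | all of $\Omega$ certified |
| HT-based RMPC | $O(n)$ variables and constraints | feasible on all of $\Omega$ |

This is consistent with the two-state results in [9]. It shows that the advantage observed there does not extend to all systems, even with optimal containers.

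The proof also identifies the responsible restriction. Lemma 2 uses that the bound on MD is a sum of fixed shapes, each containing the origin. If the center of the bound may move, one shape suffices under (A3), because
$$\mathbb P\Pi x\subseteq(-A_Kx)\oplus\rho\|x\|_\Omega\,\Omega.$$
This amounts to changing the nominal model. Similarly, the smallest polytope with the facet normals of $\Omega$ that contains $\mathbb P\Pi x$ is a sufficient bound, so free facet offsets also avoid the obstruction. Methods that treat the uncertainty exactly in the terminal set and at horizon one, such as [6], are outside Definition 1 as well.

The lower bounds are asymptotic worst-case statements. The constant $c$ produced by the proof is very small, and its optimal value is not determined here. Theorem 2 uses a constraint set designed for the purpose. Theorem 3 allows any constraint set, but uses many uncertain parameters.

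## VII. Conclusion

In this paper, a sharp worst-case limit is established for certifying invariance with concentric containers around a given nominal model. Under (A1)–(A3), one container suffices when $(2+a)\rho+\omega\le1$. Beyond this threshold, exponentially many shapes are sufficient and, in the worst case, necessary, even with one uncertain scalar and a contractive polytope of linear size. A general guarantee beyond the threshold with a small online problem thus requires a structural change, such as moving centers or free facet offsets. Determining the best constant in the exponent is left for future work.

## VIII. Appendix

### A. Proof of Lemma 5

*Step 1: Constants.* Define $d\times d$ matrices by $G_0=\omega_0I$ and
$$H_i=(1+a)\rho G_{i-1}+\omega_1I,\qquad G_i=\rho(I+aF_i)G_{i-1}+H_i,\qquad1\le i\le k.$$
They have nonnegative entries and commute with every $F_j$. Since $G_i=(\gamma I+a\rho F_i)G_{i-1}+\omega_1I$, every diagonal entry of $G_k$ is at least $\mu$.

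Let $\Lambda\ge1$ bound the spectral norms of all $G_i$ and $H_i$. Put
$$\zeta=\mathsf E(\mu|g_1|-1)_+,\qquad\epsilon=\frac{\zeta}{2\cdot4^{k+1}},\qquad\beta=\Big(\frac{\epsilon}{2\Lambda}\Big)^4.$$
These numbers are positive by (11), and they do not depend on $\tau$. Choose $\tau\ge1$ so that $\Pr(|Y|\le\tau/d)^d\ge e^{-\beta/2}$. Take $T$ from (8), and let $s=\lceil T^2/\epsilon^2\rceil$.

Finally, choose $c$ small and $n_0$ large so that $n\ge n_0$, $m\le cn$, and $r\le e^{cn}+1$ imply
$$(\Lambda+\sqrt p)\sqrt{2d(m+1)/q}\le\zeta/2,\qquad4\Lambda e^{-\beta q}\le\epsilon,\tag{A.1}$$
$$\big(8k(r+1)^s+4\big)e^{-\beta q}<e^{-\beta q/2}.\tag{A.2}$$
This is possible because $q=\lfloor n/p\rfloor$ and all earlier constants are independent of $n$.

Suppose that $\mathbb S\subseteq\Omega$ satisfies (P1) and (P2). Projecting $\mathbb S$, the shapes, and the columns of $B$ onto the first $pq$ coordinates preserves both properties. We may therefore work in $\mathbb R^{pq}$.

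Let $L$ be the smallest subspace that contains $y_0$ and the columns of $B$ and is invariant under $A$ and $D$. Every product of $k+1$ factors from $\{A,D\}$ vanishes. Hence
$$\dim L\le2d(m+1),\qquad\|Ax\|_L\le2\|x\|_L,\qquad\|Dx\|_L\le\|x\|_L.\tag{A.3}$$
The subspace $L$ and the sets $\mathbb V_J$ are fixed before $\Xi$ is drawn.

*Step 2: A reference trajectory.* Define
$$\xi_i=\iota_i(G_i\Xi),\qquad h_i=\iota_i(H_i\Xi),\qquad\tilde h_i=\iota_i(-H_iF_i\Xi),$$
where $0\le i\le k$ for $\xi_i$ and $1\le i\le k$ otherwise. By (6) and commutativity,
$$\xi_i=A\xi_{i-1}+h_i,\qquad\tilde h_i=-(1+a)D\xi_{i-1}-\omega_1\iota_i(F_i\Xi).\tag{A.4}$$
For admissible $\Xi$, the vector $\tilde h_i$ is a true disturbance at $\xi_{i-1}$, while $h_i$ is its spurious counterpart.

*Step 3: The reference trajectory ends far from $\Omega$.* Put $f_*(\Xi)=\operatorname{dist}_L(\xi_k,\Omega)$, so that $0\le f_*\le\Lambda$. Let $\phi=\iota_k(\Phi)$, where column $l$ of $\Phi$ is $\operatorname{sign}(g_l)e_{\sigma_l}$ if $\mu|g_l|>1$, and zero otherwise. Then $\|\phi\|\le1$.

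For $x\in\Omega$, all entries of $x$ lie in $[-1,1]$, and $\|\xi_k-x\|\le\Lambda+\sqrt p$. Using the bound on the diagonal of $G_k$,
$$\begin{aligned}\|\xi_k-x\|_L&\ge\langle\phi,\xi_k-x\rangle-\langle P_L\phi,\xi_k-x\rangle\\&\ge\frac1q\sum_{l=1}^q(\mu|g_l|-1)_+-(\Lambda+\sqrt p)\|P_L\phi\|.\end{aligned}$$
The last expression does not depend on $x$, so it is a lower bound on $f_*$.

The columns of $\phi$ are independent and centered, with Euclidean norm at most one. Thus $\mathsf E\langle\phi,v\rangle^2\le1/q$ whenever $\|v\|=1$. Summing over an orthonormal basis of $L$ gives $\mathsf E\|P_L\phi\|^2\le(\dim L)/q$. By (A.1) and (A.3), $\mathsf Ef_*\ge\zeta/2$.

Let $M_*$ be a median of $f_*$. Lemma 4(ii) applies to $f_*$ and gives $\mathsf Ef_*\le M_*+\epsilon+4\Lambda e^{-\beta q}$. Therefore,
$$M_*\ge\zeta/2-2\epsilon.\tag{A.5}$$

*Step 4: Choice of $\Xi$.* This step compares a Šidák lower bound with a concentration bound, a device familiar from discrepancy theory [19].

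Each function $f_{i,J}(X)=\operatorname{dist}_L(\iota_i(H_iX),\mathbb V_J)$ satisfies the hypothesis of Lemma 4(ii). The variables $f_{i,J}(\Xi)$ and $f_{i,J}(-F_i\Xi)$ have the same distribution, so we fix a common median for them.

Together with $f_*$, these are $2k(r+1)^s+1$ variables. By Lemma 4(ii) and (A.2), the probability that at least one differs from its median by more than $\epsilon$ is less than $e^{-\beta q/2}$. By Lemma 4(i), $\Xi$ is admissible with probability at least $e^{-\beta q/2}$. Hence there is an admissible $\Xi$ for which all these variables are within $\epsilon$ of their medians. Fix it.

By (A.5),
$$\operatorname{dist}_L(\xi_k,\Omega)\ge\zeta/2-3\epsilon=(4^{k+1}-3)\epsilon.\tag{A.6}$$
By Lemma 3, for every $i$ and every $\lambda\ge0$ with $\mathbb M(\lambda)\subseteq2\Omega$,
$$\operatorname{dist}_L(h_i,\mathbb M(\lambda))\le\operatorname{dist}_L(\tilde h_i,\mathbb M(\lambda))+3\epsilon.\tag{A.7}$$
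Since (A.7) holds for all such $\lambda$ at once, the sizes chosen below may depend on $\Xi$.

*Step 5: A trajectory in $\mathbb S$ follows the reference.* We construct $x_0,\dots,x_k\in\mathbb S$ with
$$\delta_i:=\|x_i-\xi_i\|_L\le(4^i-1)\epsilon.\tag{A.8}$$
By (P1) and (10), $x_0=y_0+\xi_0$ belongs to $\mathbb S$. Since $y_0\in L$, we have $\delta_0=0$.

Given $x_{i-1}$, take $u$ and $\lambda$ from (P2). The set $\mathbb M(\lambda)$ contains the origin and has a translate inside $\Omega$, so $\mathbb M(\lambda)\subseteq2\Omega$. By (P2) and (10), it contains
$$-(1+a)Dx_{i-1}-\omega_1\iota_i(F_i\Xi).$$
Equations (A.3) and (A.4) then give $\operatorname{dist}_L(\tilde h_i,\mathbb M(\lambda))\le2\delta_{i-1}$. By (A.7), there is $y\in\mathbb M(\lambda)$ with $\|y-h_i\|_L\le2\delta_{i-1}+3\epsilon$.

Set $x_i=Ax_{i-1}+Bu+y$, which belongs to $\mathbb S$ by (P2). Since $Bu\in L$,
$$\delta_i\le\|A(x_{i-1}-\xi_{i-1})\|_L+\|y-h_i\|_L\le4\delta_{i-1}+3\epsilon.$$
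This proves (A.8). As $x_k\in\Omega$, it follows that $\operatorname{dist}_L(\xi_k,\Omega)\le(4^k-1)\epsilon$, contradicting (A.6). ∎

### B. Proof of Theorem 2

Set $\omega_0=\omega_1=\omega$. Then $\mu=\omega\sum_{i=0}^k\gamma^i$. As $k\to\infty$, this tends to infinity if $\gamma\ge1$, and to $\omega/(1-\gamma)>1$ otherwise. Fix $k$ satisfying (11), and take $\tau,c,n_0$ from Lemma 5.

Define $A,D,\Omega$ by (6) and (7). Assumption (A1) is immediate. Property 2 gives (A3) and the facet bound with $C=2^{d+1}$. Assumption (A2) follows from
$$[-(1-a)^2,\ 1-a^2]\subseteq[-(1+a)^2,\ 1-a^2].$$

Suppose a library of at most $e^{cn}$ shapes certifies $\mathbb S$. The first condition in (3) gives $\mathbb S\subseteq\Omega$. Since $\mathbb S$ is nonempty and $0\in\mathbb M(\lambda)$, the last condition gives (P1). Append $\mathbb W$ to the library and give it size one. Then (3), with $\theta=-(1+a)$, gives (P2). This contradicts Lemma 5. ∎

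### C. Proof of Theorem 3

Choose $\bar\rho$ with $1/(2+a)<\bar\rho<\rho$. Put $\omega_0=(\rho-\bar\rho)/2$ and $\omega_1=0$. With $\bar\rho$ in place of $\rho$, condition (11) holds for large $k$. Take the corresponding constants from Lemma 5 and the corresponding $A,D,\Omega$. Define
$$\mathbb D=\{\theta D+E\mid-(1+a)\le\theta\le1-a,\ \|E\|_\Omega\le2\omega_0\}.$$
The matrices $E$ form a symmetric polytope, so (A2) holds. By Property 2, $\|A+\theta D+E\|_\Omega\le\bar\rho+2\omega_0=\rho$. This proves (i).

Suppose a library of at most $e^{cn}$ shapes certifies a bounded set $\mathbb S$. This set contains a translate of $\mathbb W$, so $\mathbb S\ne\{0\}$. Since $0\in\mathbb W$, every $x\in\mathbb S$ admits $u$ and $\lambda\ge0$ with
$$\mathbb Dx\subseteq\mathbb M(\lambda),\qquad(Ax+Bu)\oplus\mathbb M(\lambda)\subseteq\mathbb S.\tag{A.9}$$
Property (A.9) is preserved when $\mathbb S$, $u$, and $\lambda$ are multiplied by the same positive number. We may therefore assume $\sup_{x\in\mathbb S}\|x\|_\Omega=1$. Then $\mathbb S\subseteq\Omega$, and (P2) holds.

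Choose $x\in\mathbb S$ with $\|x\|_\Omega\ge1/2$, and a linear functional $f$ with $f(x)=\|x\|_\Omega$ and $|f|\le1$ on $\Omega$. For any $v\in\Omega$, the map
$$E\tilde x=\omega_0\frac{f(\tilde x)}{\|x\|_\Omega}\,v$$
satisfies $\|E\|_\Omega\le2\omega_0$ and $Ex=\omega_0v$. Thus $\omega_0\Omega\subseteq\mathbb Dx$, and (A.9) gives (P1) with $y_0=Ax+Bu$. This contradicts Lemma 5. ∎
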